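# Learning Planar and Three-Dimensional Networks Obeying Conservation Laws from a Constant Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network that obeys a conservation law, the injected flows $X$ and the node potentials $Y$ satisfy $X=B^*Y$, where $B^*$ is a grounded Laplacian on $p$ nodes. We study recovery of the graph from $n$ samples of $Y$ when only the covariance of $X$ is known. Existing guarantees require $n$ to grow at least like $\log p$. We show that, for the geometries of physical networks, almost all of the graph can be learned from a number of samples that does not depend on $p$.

Suppose the network has bounded degree, comparable edge weights and bounded total conductance to ground. Suppose also that it is planar, excludes a fixed minor, or has volume growth of exponent below four. Then a polynomial-time estimator finds the exact neighborhood of any given node with probability at least $1-e^{-n/C}$ for all $n\ge C$, where $C$ is independent of $p$. It needs no node locations, candidate edges, incoherence or bound on the condition number of $B^*$.

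The exponential form of the error is optimal, and four is the critical dimension. The number of samples needed to recover a fixed fraction of the neighborhoods has order $1$ below dimension four, $\log p/\log\log p$ in dimension four, and $\log p$ in dimensions five and higher.

## 1 Introduction

Consider an undirected graph $\mathcal G=([p],E)$ in which the edge $\{i,j\}$ has conductance $w_{ij}>0$ and node $i$ is tied to ground through a conductance $g_i\ge0$. Potentials $Y\in\mathbb R^p$ drive a flow $w_{ij}(Y_i-Y_j)$ along each edge. Conservation requires the total flow out of node $i$ to equal the injection $X_i$. This gives the *balance equation*
$$X=B^*Y,\qquad B^*=L+\operatorname{diag}(g),\tag{1}$$
where $L$ is the weighted Laplacian of $\mathcal G$.

Rayas, Anguluri and Dasarathy [1] asked how many samples of $Y$ are needed to learn a large network when the injections are unobserved but have known covariance. The physical systems that motivate this question have few connections to ground and a low-dimensional geometry.

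1. *Power grids.* In the DC model, $Y$ holds phase angles and the ground is a single slack bus. Lines are laid out on a surface, with few crossings.
2. *Pipe networks.* After linearization, $Y$ holds pressures, and a few reservoirs act as ground.
3. *Thermal and vascular networks.* Nodes lie in three-dimensional space and are joined by short edges.

Earlier work falls into two groups. The first is specific to (1). Radial networks can be found from the variances of potential differences [3], and triangle-free networks from the signs of the precision matrix of $Y$ [4]. For general graphs, [1] and its time-series sequel [2] analyze an $\ell_1$-regularized maximum likelihood estimator under an incoherence condition. In [1], the sample size is $\log p$ times a factor that grows with the norm of $(B^*)^{-1}$.

The second group concerns graphical models. The condition number can be removed from the sample complexity of Gaussian models [6, 7], but $\log p$ is necessary in the worst case [8]. For broad classes of Ising models it remains necessary when a constant fraction of errors is allowed [9]. Indeed, finding even one neighbor means choosing among $p$ candidates, which takes about $\log p$ bits.

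Our starting point is that a single potential can carry order $\log p$ bits. In a low-dimensional network the potentials of distant nodes drift far apart, while each balance equation holds up to an injection of order one. A wrong set of neighbors is therefore very unlikely to balance a node, even in a few samples. We show that these small probabilities are summable over all wrong sets, uniformly in $p$. The contributions are as follows.

- We define the *balance dimension* $\mathsf D\le\log_2p$ of a network. We give an estimator that recovers any given neighborhood from $O(\mathsf D)$ samples (Theorem 1).
- We prove that $\mathsf D=O(1)$ for minor-free networks and for networks of growth exponent below four, when the total conductance to ground is bounded (Theorem 2). A constant number of samples then recovers 99% of such a network, however large it is (Corollary 1). To our knowledge, no earlier guarantee for (1) goes below $\log p$ samples.
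- We prove matching lower bounds (Theorem 3 and Corollary 2). They locate the transition at dimension four. They also show that a leak $\gamma$ at every node changes the answer to $1+\log p/\log(2/\gamma)$, so better conditioning makes the problem harder.

Four is known to be the critical dimension for the fluctuations of the lattice field $L^{-1}X$, which appears in the divisible sandpile [11], and of the related membrane model [10]. Here the graph and its weights are unknown and have no symmetry, so Fourier analysis is available only for the lower bounds.

**Organization of the paper:** Section 2 sets up the problem. Section 3 gives the estimator and the results. Section 4 evaluates the bounds on lattices, and Section 5 lists open questions. Full proofs are in the Appendix.

**Notation:** $N(i)$ is the set of neighbors of $i$, and $\mathbb B(v,R)$ is the ball of radius $R$ in graph distance. For a matrix $A$, we write $\|A\|_\infty$ for the largest absolute entry, $\|A\|_2$ for the operator norm and $\nu_A$ for the largest absolute row sum. The relation $a\asymp b$ means that $a/b$ is bounded above and below by positive constants.

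## 2 Problem Setup

We observe i.i.d. copies $Y^{(1)},\dots,Y^{(n)}$ of $Y=(B^*)^{-1}X$, where $X$ has mean zero and known covariance $\Sigma_X$. Put
$$\Omega=\Sigma_X^{-1},\qquad \Theta^*=B^*\Omega B^*,\qquad \Sigma^*=(\Theta^*)^{-1},\qquad S=\frac1n\sum_{t=1}^n Y^{(t)}(Y^{(t)})^{\mathsf T}.$$
Thus $\Sigma^*$ is the covariance of $Y$.

The estimator is given a degree bound $d\ge2$, a lower bound $w\in(0,1]$ on the edge weights, and a bound $\chi\ge1$ on the injection covariance; see [A1] and [A2] below. We write $\beta=2d+1$ and $\tau=\sum_i g_i$. The output is a set $\widehat N(i)$ for each node, and the neighborhood of $i$ is *correct* if $\widehat N(i)=N(i)$.

The following definition describes the vectors that could be mistaken for a row of $B^*$.

**Definition 1** (Balance dimension). A vector $u\in\mathbb R^p$ is a *balance vector at $i$* if $0\le u_i\le d+1$ and $u$ has at most $d$ other nonzero entries, all in $[-1,-w]$. Let
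$$A_i(r)=\{i\}\cup\bigcup\big\{\operatorname{supp}u:\ u\text{ is a balance vector at }i,\ \|(B^*)^{-1}u\|_2\le r\big\}.$$
The *balance dimension* $\mathsf D$ is the smallest number $\mathsf D\ge1$ such that $|A_i(r)|\le r^{\mathsf D}$ for all $i$ and all $r\ge2$.

When $\Sigma_X=I$, the norm $\|(B^*)^{-1}u\|_2$ is the standard deviation of $u^{\mathsf T}Y$. The true row $b_i=B^*e_i$ is a balance vector for which this norm is one. Since $|A_i(r)|\le p$, we always have $\mathsf D\le\log_2p$.

**Remark 1** (*On grounding*). Deleting a slack bus of degree at most $d$ from a Laplacian with weights at most one, the reduction used in [1], gives (1) with $\tau\le d$. Since $\mathbf 1^{\mathsf T}B^*\mathbf 1=\tau$, we have $\|(B^*)^{-1}\|_2\ge p/\tau$. Large networks with few ground connections are therefore always ill-conditioned. ∎

## 3 A Local Estimator and Statistical Guarantees

The estimator has two tuning parameters, $\delta\in(0,1/2]$ and an integer $R\ge1$. Set
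$$\eta=\delta^2/\chi^2,\qquad s=\lceil(d+1)^2\chi/\eta\rceil,\qquad\zeta=13\beta^2\delta.$$
Let $\Omega_\eta$ be $\Omega$ with all entries of modulus at most $\eta$ set to zero.

**Step 1 (Screening).** Let $\widehat A_i$ consist of $i$ and the supports of all balance vectors $u$ at $i$ with $u^{\mathsf T}Su\le2\chi$.

**Step 2 (Local regression).** Let $\widehat U_i$ be the union of the sets $\widehat A_k$ over all $k$ such that $(\Omega_\eta)_{jk}\ne0$ for some $j\in\widehat A_i$. Compute
$$\widehat\theta_i\in\arg\min\big\{v^{\mathsf T}Sv-2v_i:\ \operatorname{supp}v\subseteq\widehat U_i,\ |\operatorname{supp}v|\le s\big\},\tag{2}$$
taking $\widehat\theta_i=0$ if there is no minimizer. Let row $i$ of $\widehat\Theta$ be $\widehat\theta_i$ with all entries of modulus at most $2\zeta$ set to zero.

**Step 3 (Local square root).** With $a_k=4^{-k}\binom{2k}{k}$, put
$$\widehat B=\frac1\beta\,\widehat\Theta\sum_{k=0}^{R-1}a_k\big(I-\beta^{-2}\Omega_\eta\widehat\Theta\big)^k,\qquad \widehat N(i)=\{j\ne i:\widehat B_{ij}<-w/2\}.\tag{3}$$

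Sign-constrained regression, as in Step 1, was used in [5] to find nodes with no injection. Step 2 is best-subset regression in the spirit of [6], confined to a window. Step 3 uses a polynomial in place of the exact matrix square root. With constant $n$, a positive fraction of the rows of $\widehat\Theta$ may be badly wrong, and the polynomial keeps their influence local.

Step 1 solves $O(p^{d+1})$ box-constrained convex quadratic programs in at most $d+1$ variables. For fixed parameters, all three steps take polynomial time.

### 3.1 Statement of Main Results

**[A1] Network condition.** The maximum degree is at most $d$, every edge has $w_{ij}\in[w,1]$, every $g_i\in[0,1]$, and $B^*\succ0$.

**[A2] Covariance condition.** $I\preceq\Sigma_X\preceq\chi I$ and $\nu_\Omega\le\chi$.

**[A3] Distribution condition.** For some $\sigma\ge1$ and every $a\ne0$, the variable $a^{\mathsf T}X/(a^{\mathsf T}\Sigma_Xa)^{1/2}$ is sub-Gaussian with parameter $\sigma$ and has a density bounded by $\sigma$.

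The upper bound $1$ on conductances in [A1] and the lower bound $I$ in [A2] fix the units. They imply $\|B^*\|_2\le\nu_{B^*}\le\beta$ and $\Theta^*\preceq\beta^2I$. The correlations allowed by [A2] need not be related to the graph. Gaussian injections satisfy [A3] with $\sigma=1$. Independent sub-Gaussian injections with bounded densities also satisfy [A3], by [19].

**Theorem 1** (Neighborhood recovery). *Assume [A1]–[A3] and let $0<\epsilon<w/2$. There are tuning parameters depending only on $(d,\chi,\epsilon)$, and a constant $C$ depending only on $(d,\chi,\sigma,\epsilon)$, such that the following holds. If $n\ge C\,\mathsf D$, then for each node $i$, with probability at least $1-e^{-n/C}$,*

*(a) $\max_j|\widehat B_{ij}-B^*_{ij}|\le\epsilon$, and*

*(b) $\widehat N(i)=N(i)$.*

*If $\Omega$ has at most $d+1$ nonzero entries per row, as it does for independent injections, then for fixed $\sigma$ the constant $C$ can be taken polynomial in $d$, $\chi$ and $1/\epsilon$.*

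The size of the network enters only through $\mathsf D$, which the next theorem bounds. We say that $\mathcal G$ has *growth $(V_0,\alpha)$* if $|\mathbb B(v,R)|\le V_0R^\alpha$ for all $v$ and all $R\ge1$.

**Theorem 2** (Balance dimension of physical networks). *Assume [A1]. There is an absolute constant $C_0$ such that the following hold.*

*(a) If $\mathcal G$ has no $K_h$ minor, where $h\ge3$, then $\mathsf D\le C_0\log\big(dh(1+\tau)/w\big)$.*

*(b) If $\mathcal G$ has growth $(V_0,\alpha)$ with $\alpha<4$, then $\mathsf D\le\frac{C_0}{4-\alpha}\log\big(dV_0(1+\tau)/w\big)$.*

*(c) If $\mathcal G$ has growth $(V_0,4)$ and $p\ge3$, then $\mathsf D\le C(d,w,V_0,\tau)\log p/\log\log p$.*

*(d) If $\mathcal G$ has growth $(V_0,\alpha)$ with $\alpha<4$, and $g_i\le\gamma\le1$ for all $i$, then, whatever $\tau$ is,*
$$\mathsf D\le C(d,w,V_0,\alpha)\Big(1+\frac{\log p}{\log(2/\gamma)}\Big).$$

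Part (a) covers all trees and planar graphs, including those whose balls grow exponentially. Part (b) covers every network in $\mathbb R^3$ whose nodes have a fixed minimum spacing and whose edges have bounded length. Combining the two theorems gives our main conclusion.

**Corollary 1** (A constant number of samples). *Assume [A1]–[A3]. Suppose $\mathcal G$ has no $K_h$ minor, or has growth $(V_0,\alpha)$ with $\alpha<4$. There is a constant $C$, depending only on $(d,w,\chi,\sigma)$, an upper bound on $\tau$, and $h$ or $(V_0,\alpha)$, such that for all $p$ and all $n\ge C$,*
$$\max_i\ \mathbb P\big[\widehat N(i)\ne N(i)\big]\le e^{-n/C}.$$
*The edge set $\widehat E=\{\{i,j\}:j\in\widehat N(i),\ |\widehat N(i)|\le d\}$ satisfies $\mathbb E|\widehat E\,\triangle\,E|\le2dp\,e^{-n/C}$. It equals $E$ with probability at least $1-pe^{-n/C}$.*

*Proof.* Apply Theorems 1 and 2 with $\epsilon=w/3$. Each incorrect neighborhood accounts for at most $d$ false and $d$ missed edges. The last claim is a union bound. ∎

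We now turn to lower bounds, which hold for every estimator.

**Theorem 3** (Lower bounds). *Let $X\sim\mathcal N(0,I)$.*

*(a) Let $B^*$ satisfy [A1] and have no isolated node. Let $\bar Y$ be the average of the coordinates of $Y$, and put $\bar v=\frac1{p-1}\mathbb E\sum_i(Y_i-\bar Y)^2$. Relabel the nodes uniformly at random. If $0<\varrho\le1/2$, $p\ge p_0(d,\varrho)$ and*
$$1\le n\le\frac{\varrho^2\log p}{2d\log(2\beta^2\bar v)},$$
*then the expected fraction of correct neighborhoods is at most $2\varrho$.*

*(b) For $p=3m\ge6$ there is a family of unit-weight trees, with maximum degree at most three and $\tau=1$, on which the following worst-case bounds hold. The expected fraction of incorrect neighborhoods is at least $e^{-5n}/12$. The probability of recovering the whole graph is at most $(5n+\log2)/\log m$.*

Part (a) shows that a constant number of samples can suffice only if the spread of the potentials is polynomial in $p$. Part (b) shows that Corollary 1 is optimal up to the value of $C$. In particular, getting every edge right still takes order $\log p$ samples.

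**Remark 2** (*Unknown injection statistics*). Step 1 uses only $\chi$. For independent injections with unknown variances in $[1,\chi]$, Step 2 can also be run, since $\Omega_\eta=\Omega$ is diagonal. If $\mathcal G$ is triangle-free, then on edges
$$\Theta^*_{ij}=-w_{ij}(\Omega_{ii}B^*_{ii}+\Omega_{jj}B^*_{jj})\le-2w^2/\chi,$$
while $\Theta^*_{ij}\ge0$ on non-edges. This is the sign rule of [4]. Choose $\zeta<w^2/\chi$ and threshold $\widehat\theta_i$ at $-w^2/\chi$. By Lemma 2 below, Corollary 1 then holds without knowledge of the variances. ∎

**Remark 3** (*Comparison with the $\ell_1$-regularized MLE*). The sample size in [1, Theorem 1] grows with $\nu_{(B^*)^{-1}}$, so by Remark 1 it is polynomial in $p$ when $\tau$ is bounded. Moreover, the Hessian regularity condition in the June 2022 version of [1] implies $4\nu_\Omega\nu_{B^*}^2\|\Sigma^*\|_\infty\le1$. The identity $I=\Omega B^*\Sigma^*B^*$ gives $\nu_\Omega\nu_{B^*}^2\|\Sigma^*\|_\infty\ge1$, so that condition cannot hold as stated. Our proofs use no result from [1]. ∎

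### 3.2 Outline of Main Analysis

A balance vector with standard deviation $r$ passes Step 1 with probability at most $r^{-n/4}$ when $r$ is large. At that scale there are at most $r^{2d\mathsf D}$ possible supports. Once $n$ exceeds a multiple of $d\,\mathsf D$, the union bound converges over all dyadic scales, and $p$ never appears. Steps 2 and 3 then work inside windows whose size depends on the network only through $\mathsf D$.

The main task is to bound $\mathsf D$. It is not enough to show that distant nodes have distant potentials. Flows on true edges can have order $\sqrt p$, so a true neighbor need not be close in potential, and large terms can cancel. We use instead the fact that all off-center entries of a balance vector have the same sign.

For minor-free graphs, this sign condition yields a Harnack-type inequality. If $\psi\ge0$ and $j\in A_i(r)\setminus\{i\}$ is witnessed by $u$, then $u^{\mathsf T}\psi\le(d+1)\psi_i-w\psi_j$ and $|u^{\mathsf T}\psi|\le r\|B^*\psi\|_2$. Hence
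$$w\,\psi_j\le(d+1)\psi_i+r\|B^*\psi\|_2.\tag{4}$$
If $A_i(r)$ is too large, we construct a nonnegative, nearly harmonic $\psi$ that violates (4).

For graphs of polynomial growth, the sign condition forces a net flow through every sphere around $j$ up to the distance of $i$. Each dyadic scale $\ell$ then contributes at least a constant times $\ell^{4-\alpha}$ to $\|(B^*)^{-1}u\|_2^2$.

### 3.3 Screening, Geometry and Supporting Lemmas

Lemmas 1–3 assume [A1]–[A3]. The constants $c\in(0,1/3]$ and $C_\sigma$ depend only on $\sigma$. Put $r_1=2\chi/c^2$.

**Lemma 1** (Control of screening). *If $n\ge24d\,\mathsf D/c$, then for each $i$, with probability at least $1-4e^{-cn}$,*
$$N(i)\subseteq\widehat A_i\subseteq A_i(r_1).$$

**Lemma 2** (Control of one row). *Call row $i$ accurate if $\|\widehat\theta_i-\Theta^*e_i\|_2\le\zeta$. If $n\ge C_\sigma\mathsf D\,\delta^{-2}s\log s$, then each row is accurate with probability at least $1-e^{-c\delta^2n/2}$.*

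**Lemma 3** (Locality of the square root). *Let $0<\epsilon<1$ and $R=\lceil(2\beta\chi/\epsilon)^2\rceil$. There is $\delta=\delta(d,\chi,\epsilon)$ with the following property. For each $i$ there is a deterministic set of at most $s^{2R}$ rows whose accuracy implies $\max_j|\widehat B_{ij}-B^*_{ij}|\le\epsilon$. If $\Omega$ has at most $d+1$ nonzero entries per row, then $1/\delta$ can be taken polynomial in $d,\chi,1/\epsilon$.*

**Lemma 4** (Disjoint test functions). *Let $\mathcal G$ have maximum degree at most $d$ and no $K_h$ minor, where $h\ge3$. Let $k\ge1$ be an integer and let $A\subseteq[p]$ have size $m\ge20kh^2$. There are $f_1,\dots,f_k:[p]\to[0,1]$ with disjoint supports, each equal to $1$ on at least $m/(4k)$ points of $A$, such that for each $a$,*
$$\sum_{\{v,v'\}\in E}\big(f_a(v)-f_a(v')\big)^2\le2^{19}dh^4k^4(\log_2m)^2.$$

Lemma 4 follows the method of Biswal, Lee and Rao [12] and Kelner, Lee, Price and Teng [13], who deform the graph metric using multicommodity flows. Versions for a subset of the vertices arise in bounds on Steklov eigenvalues [14, 15]. Because logarithmic losses are harmless here, we can give a short complete proof.

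**Lemma 5** (Mass in an annulus). *Assume [A1]. Let $u$ be a balance vector at $i$, let $\phi=(B^*)^{-1}u$ satisfy $\|\phi\|_2\le r$, and let $j\ne i$ have $u_j\neq0$. Let $\ell\ge1$ be an integer such that $\mathbb B=\mathbb B(j,8d\ell)$ does not contain $i$ and $\sum_{v\in\mathbb B}g_v\le w/(2r)$. Then*
$$\sum_{v:\ 4d\ell\le\operatorname{dist}(j,v)<8d\ell}\phi_v^2\ \ge\ \frac{w^2\ell^4}{d^2|\mathbb B|}.$$

The proof combines the Nash-Williams cut argument [17] with a discrete Caccioppoli inequality.

## 4 Examples

Take $X\sim\mathcal N(0,I)$ and fix $\varepsilon\in(0,1)$. For a class of networks on $p$ nodes, let $n^*$ be the least $n\ge1$ at which some estimator has expected fraction of incorrect neighborhoods at most $\varepsilon$ on every member of the class.

**Corollary 2** (The critical dimension). *Fix an integer $\alpha\ge1$, and fix $w$, $d\ge2\alpha$ and $V_0\ge3^\alpha$. Let $p=m^\alpha$ with $m\to\infty$, and consider the networks that satisfy [A1] and have growth $(V_0,\alpha)$.*

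*(a) For those with $\tau\le1$,*
$$n^*\asymp\begin{cases}1,&\alpha\le3,\\ \log p/\log\log p,&\alpha=4,\\ \log p,&\alpha\ge5.\end{cases}$$

*(b) If $\alpha\le3$, then for those with $\max_ig_i\le\gamma$, uniformly in $\gamma\in(0,1]$,*
$$n^*\asymp1+\frac{\log p}{\log(2/\gamma)}.$$

*Proof.* The upper bounds follow from Theorems 1 and 2 and from $\mathsf D\le\log_2p$.

For the lower bound in (a), take the unit-weight torus $\mathbb Z_m^\alpha$ with $g=e_o$ for one node $o$. Summing (1) gives $Y_o=\mathbf 1^{\mathsf T}X$. Hence, with $L^+$ the pseudoinverse,
$$Y-\bar Y\mathbf 1=L^+X-(\mathbf 1^{\mathsf T}X)L^+e_o.$$
The two terms are uncorrelated. By vertex transitivity, $(p-1)\bar v=2\operatorname{Tr}\big((L^+)^2\big)$.

The eigenvalues of $L$ are $4\sum_a\sin^2(\pi k_a/m)\ge16\|k\|_2^2/m^2$, indexed by integer vectors with $-m/2<k_a\le m/2$. Therefore
$$\bar v=O\Big(m^{4-\alpha}\sum_{x=1}^m x^{\alpha-5}\Big).$$
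This is $O(\log p)$ for $\alpha=4$ and $O(1)$ for $\alpha\ge5$. Now apply Theorem 3(a) with $\varrho=(1-\varepsilon)/3$.

For (b), do the same with $B^*=L+\gamma I$, for which $\bar v\le\gamma^{-2}$. ∎

*(i) Comparison with graphical models.* The proof of Theorem 3(a) uses only that $Y$ is centered Gaussian with precision matrix at most $\beta^2I$. It therefore applies to the Gaussian free field, whose precision matrix is $B^*$ itself. On the grounded torus, that field has $(p-1)\bar v=\operatorname{Tr}L^+$, which is $O(p\log p)$ for $\alpha=2$ and $O(p)$ for $\alpha=3$. So a three-dimensional lattice needs order $\log p$ samples of its free field, but only $O(1)$ samples of its potentials.

*(ii) Networks with crossings.* Suppose $\mathcal G$ is drawn in the plane with at most $q$ crossings per edge. Place a vertex of degree four at each crossing and apply Lemma 4 to the resulting planar graph. By Cauchy–Schwarz, passing back to $\mathcal G$ multiplies the energy bound by at most $q+1$. The proof of Theorem 2(a) uses the excluded minor only through Lemma 4. Hence Corollary 1 holds for these networks, with $C$ depending on $q$.

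## 5 Discussions and Future Work

For minor-free networks and networks of dimension below four with bounded conductance to ground, the data needed to learn a neighborhood do not grow with the network. The factor $\log p$ returns if one demands every edge, grounds every node strongly, or moves to dimension five.

Our constants are large, and we have not tested the estimator numerically. Its running time has an exponent that depends on the parameters, so a convex or greedy replacement for Step 1 would be valuable. Three further questions remain open: the optimal dependence on $d$, whether $\mathsf D$ is also a lower bound for each individual network, and how to treat unknown injection variances in the presence of triangles.

## Appendix

**Overview:** We first record two bounds on sample covariances (Lemma A.1). We then prove Lemmas 1–3 and Theorem 1, the geometric Lemmas 4–5 and Theorem 2, and finally Theorem 3. Throughout, we drop the stars from $B^*,\Theta^*,\Sigma^*$ and write $\|v\|_\Sigma=(v^{\mathsf T}\Sigma v)^{1/2}$.

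### A.1 Statistical analysis

**Lemma A.1.** *For a fixed set $T$ of size $k$, let $W_T=\Sigma_{TT}^{-1/2}S_{TT}\Sigma_{TT}^{-1/2}$. There is $c=c(\sigma)\in(0,1/3]$ such that:*

*(i) if $0<\delta\le1$ and $k\le c\delta^2n$, then $\mathbb P[\|W_T-I\|_2>\delta]\le2e^{-c\delta^2n}$;*

*(ii) if $0<t\le c$ and $n\ge12k$, then $\mathbb P[\lambda_{\min}(W_T)\le t^2]\le t^{n/2}$.*

*Proof.* Write $W_T=\Xi^{\mathsf T}\Xi/n$, where $\Xi$ has $n$ independent isotropic rows whose unit marginals satisfy [A3]. By [18, Theorem 4.6.1], there is $C_1=C_1(\sigma)\ge1$ such that, for $x\ge0$ and $y=(\sqrt k+x)/\sqrt n$,
$$\mathbb P\big[\|W_T-I\|_2>C_1\max(y,y^2)\big]\le2e^{-x^2}.$$
Taking $x=\delta\sqrt n/(2C_1)$ gives (i).

For (ii), put $c_1=(8C_1)^{-1/2}$ and $x=c_1\sqrt n/t$. If $t\le c_1$, the same bound gives $\|\Xi\|_2\le\sqrt n/t$ except with probability $2e^{-c_1^2n/t^2}$.

Take a $t^2$-net of the unit sphere of $\mathbb R^k$ of size at most $(3/t^2)^k\le t^{-n/4}$. If $\|\Xi\|_2\le\sqrt n/t$ and $\lambda_{\min}(W_T)\le t^2$, then some net point $z$ has $\|\Xi z\|_2\le2t\sqrt n$. The vector $\Xi z$ has density at most $\sigma^n$, and a ball of radius $2t\sqrt n$ in $\mathbb R^n$ has volume at most $(9t)^n$. The probability in (ii) is therefore at most
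$$(9\sigma t^{3/4})^n+2e^{-c_1^2n/t^2},$$
which is at most $t^{n/2}$ when $c$ is small enough. ∎

**Proof of Lemma 1.** The true row satisfies $b_i^{\mathsf T}\Sigma b_i=(\Sigma_X)_{ii}\le\chi$. By Lemma A.1(i) with $T=N(i)\cup\{i\}$ and $\delta=1$, it passes Step 1 except with probability $2e^{-cn}$. This gives the first inclusion.

Let $T\subseteq[p]\setminus\{i\}$ with $1\le|T|\le d$. Consider the balance vectors at $i$ whose support outside $i$ is exactly $T$. Let $r(T)$ be the minimum of $\|B^{-1}u\|_2$ over this compact set, so that $T\subseteq A_i(r(T))$. Say that $T$ *passes* if one of these vectors passes Step 1. It suffices to show that, with high probability, no $T$ with $r(T)>r_1$ passes.

Fix $r\ge r_1$ and suppose $r<r(T)\le2r$. Since $\Sigma_X\succeq I$, each of these vectors has $u^{\mathsf T}\Sigma u\ge r^2$. So if $T$ passes, then
$$\lambda_{\min}(W_{T\cup\{i\}})\le2\chi/r^2\le c^2/r.$$
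By Lemma A.1(ii), this has probability at most $r^{-n/4}$.

The number of such sets $T$ is at most $|A_i(2r)|^d\le r^{2d\mathsf D}\le r^{n/12}$. Summing over $r=2^\ell r_1$, and using $r_1\ge18$, bounds the failure probability by
$$\sum_{\ell\ge0}(2^\ell r_1)^{-n/6}\le2r_1^{-n/6}\le2e^{-cn}.\qquad∎$$

**Proof of Lemma 2.** Put $\theta=\Theta e_i=B\Omega b_i$ and $\theta'=B\Omega_\eta b_i$. Each row of $\Omega_\eta$ has at most $\chi/\eta$ nonzero entries, so $\theta'$ is $s$-sparse. Each column of $\Omega-\Omega_\eta$ has Euclidean norm at most $\sqrt{\eta\chi}$, and $\|b_i\|_1\le\beta$. Hence
$$\|\theta-\theta'\|_\Sigma=\|\Sigma_X^{1/2}(\Omega-\Omega_\eta)b_i\|_2\le\beta\chi\sqrt\eta=\beta\delta.\tag{5}$$
Also $\|\theta\|_\Sigma^2=\Theta_{ii}\le\beta^2$, so $\|\theta'\|_\Sigma\le2\beta$.

Define the deterministic sets
$$J_i=\{k:(\Omega_\eta)_{jk}\ne0\text{ for some }j\in A_i(r_1)\},\qquad U_i=\bigcup_{k\in J_i}A_k(r_1).$$
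We have $i\in J_i$, because $\Omega_{ii}\ge1/\chi>\eta$. Moreover, $|J_i|\le|U_i|\le sr_1^{2\mathsf D}$. Consider the event that

- the inclusions of Lemma 1 hold at every $k\in J_i$, and
- $\|W_T-I\|_2\le\delta$ for every nonempty $T\subseteq U_i$ with $|T|\le2s$.

It fails with probability at most $6(sr_1^{2\mathsf D})^{2s}e^{-c\delta^2n}$. This is at most $e^{-c\delta^2n/2}$ for large enough $C_\sigma$. Since $U_i$ is deterministic, no independence between Steps 1 and 2 is needed.

On this event, $\operatorname{supp}\theta'\subseteq\widehat U_i\subseteq U_i$. So (2) has a minimizer, and $\theta'$ is feasible. With $z=\widehat\theta_i-\theta'$, optimality gives $z^{\mathsf T}Sz\le-2z^{\mathsf T}(S\theta'-e_i)$. Now
$$S\theta'-e_i=(S-\Sigma)\theta'+\Sigma(\theta'-\theta),$$
and $z,\theta'$ are supported in a common subset of $U_i$ of size at most $2s$. Therefore
$$(1-\delta)\|z\|_\Sigma^2\le2\|z\|_\Sigma(2\beta\delta+\beta\delta),$$
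so $\|z\|_\Sigma\le12\beta\delta$. By (5) and $\Sigma\succeq\beta^{-2}I$, we obtain $\|\widehat\theta_i-\theta\|_2\le13\beta^2\delta=\zeta$. ∎

**Proof of Lemma 3.** *(i) Approximation.* Let $q(x)=x\sum_{k<R}a_k(1-x)^k$. The coefficients $a_k$ decrease, and $\sum_{k\ge0}a_k(1-x)^k=x^{-1/2}$ on $(0,1]$. Hence $0\le\sqrt x-q(x)\le a_R\le R^{-1/2}$ on that interval.

Put $M=\Omega^{1/2}B\Omega^{1/2}$. Then $0\prec M\preceq\beta I$ and $M^2=\Omega^{1/2}\Theta\Omega^{1/2}$. Let $F$ be the matrix in (3) computed from $(\Theta,\Omega)$ in place of $(\widehat\Theta,\Omega_\eta)$. Then
$$F=\beta\,\Omega^{-1/2}q(M^2/\beta^2)\,\Omega^{-1/2},\qquad\|F-B\|_2\le\beta\chi R^{-1/2}\le\epsilon/2.$$

*(ii) Locality.* If row $j$ is accurate, thresholding gives, for every $k$,
$$|\widehat\Theta_{jk}-\Theta_{jk}|\le3\zeta,\qquad|\widehat\Theta_{jk}|\le2|\Theta_{jk}|.\tag{6}$$
In addition, $\widehat\Theta_{jk}\ne0$ only if $|\Theta_{jk}|>\zeta$.

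Let $H$ be the deterministic graph that joins $j$ and $k$ when $|\Theta_{jk}|>\zeta$ or $|\Omega_{jk}|>\eta$. Since $\nu_\Theta\le\beta^2\chi$, its degrees are at most $\beta^2\chi/\zeta+\chi/\eta\le s-1$. The $H$-ball of radius $2R$ about $i$ thus has at most $s^{2R}$ nodes. Suppose all of its rows are accurate.

Row $i$ of $\widehat B$ is a linear combination of the vectors $e_i^{\mathsf T}\widehat\Theta(\Omega_\eta\widehat\Theta)^k$ with $k<R$. Multiply these out from left to right. By induction, the vector obtained after $x$ factors is supported within $H$-distance $x$ of $i$. So no row of $\widehat\Theta$ outside the ball is used. We may replace those rows by the rows of $\Theta$ and assume that (6) holds everywhere.

*(iii) Stability.* Put $P=I-\beta^{-2}\Omega\Theta$ and $\widehat P=I-\beta^{-2}\Omega_\eta\widehat\Theta$. Then
$$\widehat\Theta\widehat P^k-\Theta P^k=(\widehat\Theta-\Theta)\widehat P^k+\sum_{x=0}^{k-1}\Theta P^x(\widehat P-P)\widehat P^{k-1-x}.\tag{7}$$
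By (6), all absolute row and column sums of $P$ and $\widehat P$ are at most $3\chi^2$. Also
$$\|\widehat P-P\|_\infty\le\beta^{-2}(3\chi\zeta+\eta\beta^2\chi)\le40\chi\delta.$$
Apply the inequality $\|A_1A_2A_3\|_\infty\le\nu_{A_1}\|A_2\|_\infty\nu_{A_3^{\mathsf T}}$ to each term of (7). Summing over $k<R$ gives
$$\|\widehat B-F\|_\infty\le40\beta R^2(3\chi^2)^R\delta.$$
This is at most $\epsilon/2$ for a suitable $\delta(d,\chi,\epsilon)$.

Now suppose $\Omega$ has at most $d+1$ nonzero entries per row. By (6), $\widehat\Theta-\Theta$ has at most $(d+1)^3$ nonzero entries in each row and column. With $\xi=40\chi(d+1)^3\delta$, it follows that $\|\widehat\Theta-\Theta\|_2\le\beta^2\xi$ and $\|\widehat P-P\|_2\le\xi$.

The matrix $\Omega^{-1/2}P\Omega^{1/2}=I-M^2/\beta^2$ has norm at most one. So $\Omega^{-1/2}\widehat P\Omega^{1/2}$ has norm at most $1+\sqrt\chi\,\xi$. If $\sqrt\chi\,\xi R\le1$, then $\|P^k\|_2$ and $\|\widehat P^k\|_2$ are at most $3\sqrt\chi$ for $k\le R$. Now (7) gives $\|\widehat B-F\|_2\le9\beta\chi R^2\xi$, so a polynomially small $\delta$ suffices. ∎

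**Proof of Theorem 1.** Choose $R$ and $\delta$ by Lemma 3. By Lemma 2 and a union bound, (a) fails with probability at most $s^{2R}e^{-c\delta^2n/2}$. This is at most $e^{-c\delta^2n/4}$ once $n\ge8R\log s/(c\delta^2)$.

All conditions on $n$ follow from $n\ge C\,\mathsf D$, with $C$ polynomial in $s$, $R$ and $1/\delta$ for fixed $\sigma$. Part (b) follows from (a), since $\epsilon<w/2$. ∎

### A.2 Geometric analysis

**Proof of Lemma 4.** If $\mathcal G$ is disconnected, chain its components together with bridges. This creates no $K_h$ minor. The bridges are used only to define paths and distances.

For vertex weights $\omega\ge0$, let $\operatorname{dist}_\omega$ be the shortest-path pseudometric with edge lengths $\omega_v+\omega_{v'}$.

*Step 1: every set $A'$ with $|A'|\ge5h^2$ admits $\omega'\ge0$ with*
$$\|\omega'\|_2=1,\qquad\frac1{|A'|^2}\sum_{a,b\in A'}\operatorname{dist}_{\omega'}(a,b)\ge\frac1{2h^2}.\tag{8}$$

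A *routing* is a random simple path whose ordered pair of endpoints is uniform on $A'\times A'$. Its load $\mu_v$ is the probability that the path visits $v$. We claim that every routing has $\|\mu\|_2^2\ge1/(2h^4)$.

Let $H$ be $K_h$ with each edge replaced by a path of three edges. Map the vertices of $H$ to $A'$ independently and uniformly. For each edge of $H$, with a fixed orientation, independently draw a path from the routing conditioned on the chosen endpoints. Two edges of $H$ with no common endpoint receive independent paths, which meet with probability at most $\|\mu\|_2^2$. There are fewer than $2h^4$ such pairs. So if the claim fails, there is an outcome in which no such pair meets.

In that outcome, for each vertex $x$ of $K_h$, let $Z_x$ be the union of the paths assigned to the edges of $H$ at $x$. The sets $Z_x$ are connected and pairwise disjoint. The middle path between $x$ and $y$ joins $Z_x$ to $Z_y$. It avoids every other $Z_z$ and every other middle path. This gives a $K_h$ minor, a contradiction.

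The loads of all routings form a compact convex set. Let $\mu$ be the load of least Euclidean norm, and put $\omega'=\mu/\|\mu\|_2$. Then $\langle\omega',\mu'\rangle\ge\|\mu\|_2$ for every load $\mu'$.

Take $\mu'$ to be the load of a routing along $\omega'$-shortest paths. Then $\langle\omega',\mu'\rangle$ is at most the average distance in (8) plus $1/|A'|$, where the last term accounts for equal endpoints. Since $1/\sqrt2-1/5>1/2$, (8) follows.

*Step 2: there is $\omega\ge0$ with $\|\omega\|_2\le64h^2k^2$ such that every subset of $A$ of $\operatorname{dist}_\omega$-diameter less than one has fewer than $m/(4k)$ points.*

Put $\lambda=1/(64h^2k^2)$ and maximize
$$\Psi(\omega)=\frac1{m^2}\sum_{a,b\in A}\min\{\operatorname{dist}_\omega(a,b),1\}-\lambda\|\omega\|_2$$
over $\omega\ge0$. The function $\Psi$ is continuous, vanishes at $0$, and is negative when $\|\omega\|_2>1/\lambda$. So a maximizer $\omega$ exists and has norm at most $1/\lambda$.

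Suppose $A'\subseteq A$ has diameter less than one and $|A'|\ge m/(4k)\ge5h^2$. Take $\omega'$ from Step 1. Since $\operatorname{dist}_{\omega+t\omega'}\ge\operatorname{dist}_\omega+t\operatorname{dist}_{\omega'}$, for small $t>0$ we have
$$\Psi(\omega+t\omega')-\Psi(\omega)\ge t\Big(\frac1{16k^2}\cdot\frac1{2h^2}-\lambda\Big)>0.$$
This contradicts maximality.

*Step 3: region growing* (see [16]). Put $\rho=1/(4\log_2m)$. While points of $A$ remain, pick one, and let $n_\ell$ count the remaining points within $\operatorname{dist}_\omega$-distance $\ell\rho$ of it. Some integer $0\le\ell\le\log_2m$ satisfies $n_{\ell+1}\le2n_\ell$. Declare the points within $\ell\rho$ a cluster, and remove all points within $(\ell+1)\rho$.

The clusters contain at least $m/2$ points in total and are more than $\rho$ apart. Each has diameter at most $1/2$, and hence fewer than $m/(4k)$ points.

Merge clusters greedily into groups, closing a group as soon as it has at least $m/(4k)$ points. Each group has fewer than $m/(2k)$ points, so we can form $k$ groups $Q_1,\dots,Q_k$. Define
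$$f_a(v)=\max\{0,\ 1-2\operatorname{dist}_\omega(v,Q_a)/\rho\}.$$
These functions have disjoint supports, and $f_a=1$ on $Q_a$. The energy of each is at most
$$\frac4{\rho^2}\sum_{\{v,v'\}\in E}(\omega_v+\omega_{v'})^2\le\frac{8d\|\omega\|_2^2}{\rho^2}\le2^{19}dh^4k^4(\log_2m)^2.\qquad∎$$

**Proof of Theorem 2(a).** Fix $i$ and $r\ge2$. Let $A=A_i(r)\setminus\{i\}$, $m=|A|$ and $k=\lceil4(d+1)/w\rceil$. We may assume $m\ge20kh^2$, since otherwise the bound on $|A_i(r)|$ below is immediate. The functions from Lemma 4 satisfy
$$f_a^{\mathsf T}Bf_a\le\mathcal E:=2^{19}dh^4k^4(\log_2m)^2+\tau.$$

Put $t=4r^2\mathcal E/w^2$. The matrix $I+tB$ has nonpositive off-diagonal entries and row sums at least one. Its inverse is therefore entrywise nonnegative, with row sums at most one. Since $\sum_af_a\le\mathbf 1$, one of the functions, call it $f$, satisfies
$$\psi:=(I+tB)^{-1}f\ge0,\qquad\psi_i\le1/k.$$
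The scalar inequality $x^2/(1+tx)^2\le x/(4t)$ gives
$$\|B\psi\|_2^2\le\frac{\mathcal E}{4t}=\frac{w^2}{16r^2}.$$
By (4), $\psi_j\le\frac14+\frac14=\frac12$ for every $j\in A$.

On the other hand, $f=1$ on at least $m/(4k)$ points of $A$, and $f-\psi=tB\psi$. Hence
$$\frac m{16k}\le\|f-\psi\|_2^2\le\frac{t\mathcal E}4=\frac{r^2\mathcal E^2}{w^2}.$$
Thus $m\le\Lambda r^2(\log_2m)^4$, with $\Lambda$ polynomial in $d$, $h$, $1/w$ and $1+\tau$. Since $(\log_2m)^4=O(\sqrt m)$, we get $|A_i(r)|=O(\Lambda^2r^4)$. Taking logarithms and dividing by $\log r\ge\log2$ proves the claim. ∎

**Proof of Lemma 5.** Write $|v|=\operatorname{dist}(j,v)$, and let $Z$ be the sum to be bounded. On $\mathbb B$ we have $u\le0$, with $u_j\le-w$ and at most $d-1$ other nonzero entries.

The range $[4d\ell,8d\ell)$ contains $d$ disjoint intervals of $3\ell+1$ integers. So one of them, $[a,a+3\ell]$, contains no $|v|$ with $u_v\ne0$. Let $f_v$ be the function of $|v|$ that vanishes outside $(a,a+3\ell)$, equals one on $[a+\ell,a+2\ell]$, and is linear in between. Products of vectors below are entrywise.

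*Upper bound on the energy.* We have $(f^2\phi)^{\mathsf T}B\phi=(f^2\phi)^{\mathsf T}u=0$. Expanding edge by edge gives
$$(f\phi)^{\mathsf T}B(f\phi)=(f^2\phi)^{\mathsf T}B\phi+\sum_{\{v,v'\}\in E}w_{vv'}\phi_v\phi_{v'}(f_v-f_{v'})^2\le\frac{dZ}{2\ell^2}.\tag{9}$$

*Lower bound on the energy.* For integers $a+\ell\le x<a+2\ell$, let $E_x$ be the set of edges $(v,v')$ with $|v|=x$ and $|v'|=x+1$. Sum the equation $B\phi=u$ over $\mathbb B(j,x)$ and use $|\phi_v|\le r$:
$$\sum_{(v,v')\in E_x}w_{vv'}(\phi_v-\phi_{v'})=\sum_{|v|\le x}(u_v-g_v\phi_v)\le-\frac w2.$$
In particular $E_x$ is nonempty. By Cauchy–Schwarz,
$$\sum_{(v,v')\in E_x}w_{vv'}(\phi_v-\phi_{v'})^2\ge\frac{w^2}{4|E_x|}.$$
The $\ell$ sets $E_x$ are disjoint and contain at most $d|\mathbb B|/2$ edges in total. Also $f=1$ at both ends of all these edges. Therefore
$$(f\phi)^{\mathsf T}B(f\phi)\ge\frac{w^2}4\sum_x\frac1{|E_x|}\ge\frac{w^2\ell^2}{2d|\mathbb B|}.$$
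Combining this with (9) proves the lemma. ∎

**Proof of Theorem 2(b)–(d).** Let $\alpha\le4$, $r\ge2$ and $c_0=w^2/(d^2V_0(8d)^4)$. Let $J$ be the least nonnegative integer with
$$c_0\sum_{x=0}^J2^{(4-\alpha)x}>r^2.$$
Put $\bar R=8d\,2^J$ and $\bar V=V_0\bar R^\alpha$. We claim that every $j\in A_i(r)$ satisfies
$$\operatorname{dist}(i,j)\le\bar R\qquad\text{or}\qquad\sum_{v\in\mathbb B(j,\bar R)}g_v>\frac w{2r}.\tag{10}$$
Otherwise Lemma 5 applies to a balance vector witnessing $j$, for each of $\ell=1,2,4,\dots,2^J$. The annuli are disjoint, and each contributes at least $c_0\ell^{4-\alpha}$. This gives $\|\phi\|_2^2>r^2$, a contradiction.

At most $\bar V$ nodes satisfy the first alternative in (10). Since $\sum_j\sum_{v\in\mathbb B(j,\bar R)}g_v\le\tau\bar V$, at most $2r\tau\bar V/w$ nodes satisfy the second. Hence
$$|A_i(r)|\le(1+2r\tau/w)\bar V.\tag{11}$$

*Part (b).* If $\alpha<4$, minimality of $J$ gives $2^J\le2(r^2/c_0)^{1/(4-\alpha)}$. Substitute this in (11) and take logarithms.

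*Part (c).* If $\alpha=4$, then $J\le r^2/c_0$, so $\log|A_i(r)|\le Cr^2$. Use this bound when $r\le(\log p)^{1/4}$. For larger $r$, the bound $|A_i(r)|\le p$ gives $\log|A_i(r)|/\log r\le4\log p/\log\log p$.

*Part (d).* By the bound on $J$ in part (b), there is $C_2=C_2(d,w,V_0,\alpha)$ with $2r\bar V/w\le r^{C_2}$ for all $r\ge2$. If $r^{C_2}\le1/\gamma$, the second alternative in (10) is impossible, so $|A_i(r)|\le\bar V\le r^{C_2}$. Otherwise $\log r\ge\log(2/\gamma)/(1+C_2)$, and we use $|A_i(r)|\le p$. ∎

### A.3 Lower bounds

We use two standard inequalities [20, Chapter 2]. For probability measures $P,Q$ and an event $\mathcal S$,
$$P(\mathcal S)\log\frac1{Q(\mathcal S)}\le\mathrm{KL}(P\|Q)+\log2,\qquad P(\mathcal S)+Q(\mathcal S^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}.\tag{12}$$
The first is the data-processing form of Fano's inequality, and the second is due to Bretagnolle and Huber.

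**Proof of Theorem 3(a).** Let $\Pi=\mathbf 1\mathbf 1^{\mathsf T}/p$ and $v_0=\operatorname{Tr}(\Pi\Sigma)$. Put $\bar\Sigma=\bar v(I-\Pi)+v_0\Pi$. This matrix is invariant under relabeling, and $\operatorname{Tr}(\bar\Sigma^{-1}\Sigma)=p$. Since $v_0\le1/\lambda_{\min}(\Theta)$ and $\Theta\preceq\beta^2I$,
$$\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\bar\Sigma)\big)=\tfrac12\log\big(\bar v^{\,p-1}v_0\det\Theta\big)\le\tfrac{p-1}2\log(\beta^2\bar v).$$

Let $P$ be the joint law of the random relabeling and the data. Let $Q$ be the law under which the data are drawn from $\mathcal N(0,\bar\Sigma)^{\otimes n}$, independently of the relabeling. Then
$$\mathrm{KL}(P\|Q)+\log2\le\tfrac{np}2\log(2\beta^2\bar v).$$

Let $\mathcal S$ be the event that at least $\varrho p$ neighborhoods are correct. For each nonempty $\widehat N(i)$, put $j(i)=\min\widehat N(i)$. On $\mathcal S$ we can greedily choose $k=\lceil\varrho p/(2d)\rceil$ nodes $i$ for which the pairs $\{i,j(i)\}$ are disjoint true edges. Indeed, each choice rules out at most $2d$ of the correct nodes.

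Under $Q$, and for large $p$, any $k$ given disjoint pairs are all edges with probability at most $(d/(p-2k))^k\le(2d/p)^k$. A union bound over the chosen nodes gives $Q(\mathcal S)\le2^p(2d/p)^k$. So for $p\ge p_0(d,\varrho)$,
$$\log\frac1{Q(\mathcal S)}\ge\frac{\varrho p\log p}{4d}.$$
By (12) and the bound on $n$, we get $P(\mathcal S)\le\varrho$. The expected fraction of correct neighborhoods is therefore at most $2\varrho$. ∎

**Proof of Theorem 3(b).** Take a path $v_1,\dots,v_m$ with $g=e_{v_1}$, and attach a pendant path $v_x,a_x,b_x$ at each $v_x$. For $z\in\{0,1\}^m$, exchange the labels $a_x$ and $b_x$ whenever $z_x=1$.

Let $B$ and $B'$ differ by one exchange, at a pendant path that reads $v,a,b$ in $B$. They have equal determinants. If $X=BY$, then $X'=B'Y$ agrees with $X$ except that
$$X'_v=X_v-X_b,\qquad X'_a=-X_b,\qquad X'_b=X_a+3X_b.$$
The divergence per sample is therefore $\frac12(\mathbb E\|X'\|_2^2-p)=\frac12(2+1+10-3)=5$.

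The exchange changes $N(v)$. By the second inequality in (12), for uniform $z$ each $N(v_x)$ is incorrect with probability at least $e^{-5n}/4$. These nodes make up one third of the network, which proves the first claim.

For the second claim, draw $z$ uniformly from the $m$ unit vectors. Let $Q$ be the law under which the data come from the network with $z=0$, independently of this draw. Exact recovery has probability at most $1/m$ under $Q$, and $\mathrm{KL}(P\|Q)=5n$. The first inequality in (12) completes the proof. ∎
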